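# Signaling by silence in sensor networks: near-optimal strategies and exact asymptotics when every sensor must decide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential binary hypothesis testing is considered in the network model of Nayyar and Teneketzis. There are $N$ sensors on a directed graph, with observations that are conditionally independent across sensors. Each sensor stops once and announces an irrevocable decision to its neighbors. Until then it signals by its silence. We address the global optimization problem when a wrong decision by any sensor is penalized.

For every graph, every finite horizon $T$ and arbitrary observation laws, a forward recursion of Neyman–Pearson tests produces a strategy profile from any attainable pair of error levels. Under both hypotheses, its vector of stopping times is stochastically no larger than that of every profile meeting those levels. Its probability of any error is at most $NT$ times the prescribed level. In general this factor cannot be reduced below $N(T-1)$.

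For a fixed network with i.i.d. observations and finite positive divergences, we determine the leading term of the optimal Bayes risk and the optimal error exponent under a deadline. The exponent is given by a convex program. On a strongly connected graph it equals the centralized exponent for two sensors and is strictly smaller for three or more. Finally, for identical sensors with unequal divergences on a complete graph, Wald's posterior thresholds and all selfish equilibria are strictly suboptimal at first order.

## I. Introduction

In decentralized detection, several sensors observe a common hypothesis but cannot pool their observations [1], [2]. In sequential problems they must also choose when to stop. For a single sensor with i.i.d. observations, the Wald–Wolfowitz theorem [3] identifies a test that is globally optimal under both hypotheses at once.

For several sensors, two extremes have been studied at length. Without communication, optimal rules have two thresholds [4], [5], which can be sought numerically [6]. With repeated communication, centralized performance can be approached asymptotically [7]–[9].

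Nayyar and Teneketzis [10]–[12] studied the intermediate case in which a sensor communicates only when it stops. Its silence then carries information, and the meaning of that silence depends on the strategies of all sensors upstream. For a general directed graph, they proved in [12] that a best response has four thresholds depending on the received messages, and they showed that two may not suffice. Their dynamic program can be iterated to seek person-by-person optimal strategies. They left global optimization, a non-convex functional problem, unresolved. To our knowledge, neither the optimal performance nor a strategy with a global guarantee has since been found for a general graph.

Several related works are relevant. Dandach, Carli and Bullo [13] evaluate the rule in which the first of several given tests decides for the group. Karamched et al. [14] study agents with fixed posterior thresholds. They show that non-decisions are informative in asymmetric problems and can set off repeated rounds of inference. Learning from the timing of irreversible actions is also studied in economics [15], [16]. When actions can be revised every period, learning rates are bounded independently of network size, both in equilibrium [17] and, for the slowest agent, under arbitrary strategies [18].

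### A. Contributions

We consider terminal costs that vanish when all sensors are right and are positive otherwise.

1. We construct an explicit profile that is at least as fast as every profile with given error levels, at the price of a factor $NT$ in those levels (Theorem 1). This holds for every graph and finite horizon, and needs no assumption on the observations beyond conditional independence across sensors. The factor is essentially sharp.
2. For a fixed network and i.i.d. observations, we find the optimal tail exponents of the stopping times, the leading term of the Bayes risk and the error exponent under a deadline (Theorems 2–4). On a class of graphs that includes the complete graph, the last result extends to costs that penalize only some sensors (Theorem 5).
3. For identical sensors with unequal divergences on a complete graph, we compute the time of the first decision under Wald's thresholds and in every selfish equilibrium, under the slower hypothesis. It exceeds the optimum by a constant factor (Theorem 6).

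Some ingredients are known. For one sensor, our test is a repeated significance test [19]. Isolating the first agent to depart from a reference history, and then changing measure, is an argument used by Brandl [18]. The exponents are built from those of Chernoff [20] and Hoeffding [21]. The new step is a recursion that bounds the probability of silence from below for all strategies and is matched by one strategy.

### B. Organization

Section II formulates the problem, and Section III gives the recursion. Section IV characterizes optimal performance for i.i.d. observations. Section V treats Wald's thresholds, and Section VI concludes. The longer proofs are in the appendices.

### C. Notation

Superscripts index sensors. Subscripts index time or the hypothesis. We write $P_h$ and $\mathbb E_h$ for probability and expectation given $H=h$. Also, $[x]^+=\max(x,0)$, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. Logarithms are natural, and empty products equal one.

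## II. Problem formulation

The hypothesis $H\in\{0,1\}$ has prior probabilities $p_0,p_1>0$. Sensor $k\in\{1,\dots,N\}$ observes $Y^k_1,Y^k_2,\dots$. The sequences of different sensors are independent given $H$. Until Section IV, their laws are otherwise arbitrary.

Each sensor may randomize using a private, independent, uniform seed. This does not lower the optimal expected cost, since a randomized profile is a mixture of deterministic ones.

### A. Communication and Decision Model

A directed graph is given, and $\mathcal P^k$ is the set of in-neighbors of $k$. At time $t$, an active sensor $k$ knows $Y^k_{1:t}$, its seed, and the actions of the sensors in $\mathcal P^k$ through time $t-1$. It either stays silent or stops permanently with a decision $U^k\in\{0,1\}$.

Its stopping time $\tau^k$ must be at most the horizon $T$. We also allow $T=\infty$, in which case $\tau^k$ must be almost surely finite. A *profile* $\Gamma$ consists of one strategy for each sensor.

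Let $d(l,k)$ be the length of a shortest directed path from $l$ to $k$, with $d(k,k)=0$. Put $R^k=\{l:d(l,k)<\infty\}$.

### B. System Cost

Let $\mathrm{Err}$ be the event that $U^k\ne H$ for some $k$. Write $\tau=(\tau^1,\dots,\tau^N)$ and $U=(U^1,\dots,U^N)$. The objective is
$$\mathcal J(\Gamma)=\mathbb E^\Gamma[O(\tau)+A(H,U,\tau)].$$
The operational cost $O\ge0$ is nondecreasing in each argument. The terminal cost satisfies
$$\underline\mu\,\mathbf 1_{\mathrm{Err}}\le A\le\overline\mu\,\mathbf 1_{\mathrm{Err}},\qquad 0<\underline\mu\le\overline\mu<\infty. \tag{1}$$
A profile *meets* $\alpha=(\alpha_0,\alpha_1)\in[0,1]^2$ if $P_h(U^k\neq h)\le\alpha_h$ for all $k$ and $h$.

### C. Special Cases

1) *No communication.* With no edges and linear $O$, we obtain the decentralized Wald problem [4] with a terminal cost satisfying (1).

2) *Cooperative social learning.* The cost $\sum_k(c\tau^k+\mathbf 1_{\{U^k\ne H\}})$ is the total loss of agents who each face Wald's problem and see their neighbors' choices.

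3) *Detection by a deadline.* With $O=0$ and $A=\mathbf 1_{\mathrm{Err}}$, the objective is the probability that some sensor decides wrongly.

Costs that penalize only a fusion sensor, or only the last sensor to stop, do not satisfy (1). Theorem 5 addresses costs that penalize a fixed subset of sensors.

### D. Signaling

A sensor that has heard nothing may accept a larger risk on its own data, because it runs that risk only if the others stay silent. By doing so it makes its own silence less likely, which lets the others accept larger risks in turn. The next section shows that following this reasoning forward in time accounts for the benefit of signaling, up to the factor $NT$.

## III. A Forward Recursion for Near-Optimal Strategies

**Definition 1.** The *solitary rule* of sensor $k$ is its strategy run with every incoming message replaced by silence. Its stopping time and decision are denoted by $\sigma^k$ and $V^k$. Put $S^k_t(h)=P_h(\sigma^k>t)$, which equals one for $t\le0$.

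In a *relay profile*, an active sensor that has received a decision stops at once and repeats it. If it receives several, it follows the sender with the smallest index.

The pairs $(\sigma^k,V^k)$ are independent given $H$. Hence the event
$$\Omega^k_t=\{\sigma^l>t-d(l,k)\text{ for all }l\in R^k\setminus\{k\}\}$$
is conditionally independent of sensor $k$'s data, and
$$P_h(\Omega^k_t)=\prod_{l\in R^k\setminus\{k\}}S^l_{t-d(l,k)}(h). \tag{2}$$

**Lemma 1.**

(a) Every profile satisfies $\tau^i\ge\min_{l\in R^i}(\sigma^l+d(l,i))$.

(b) In every profile, $U^k=V^k$ on $\{\sigma^k=t\}\cap\Omega^k_t$.

(c) In a relay profile, equality holds in (a). Moreover, if some sensor decides $v$, then $\{\sigma^k=t,V^k=v\}\cap\Omega^k_t$ occurs for some $k$ and $t$.

*Proof.* See Appendix A. ∎

Define the Neyman–Pearson power function
$$\beta^k_t(h,\varepsilon)=\max\{P_h(B):P_{1-h}(B)\le\varepsilon\},$$
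where $B$ ranges over events determined by $Y^k_{1:t}$ and sensor $k$'s seed.

**Definition 2.** Given $\alpha$, set $s^k_t(h)=1$ for $t\le0$. For $t=1,2,\dots$, set
$$\varepsilon^k_t(h)=\min\Big\{1,\ \frac{\alpha_h}{\prod_{l\in R^k\setminus\{k\}}s^l_{t-d(l,k)}(h)}\Big\}, \tag{3}$$
$$s^k_t(h)=\Big[1-\varepsilon^k_t(h)-\beta^k_t\big(h,\varepsilon^k_t(1-h)\big)\Big]^+. \tag{4}$$
If the denominator in (3) is zero, set $\varepsilon^k_t(h)=1$. Finally, put
$$q^i_t(h)=\prod_{l\in R^i}s^l_{t-d(l,i)}(h).$$

The right side of (3) involves only earlier times. Since $\beta$ is nondecreasing in $t$ and $\varepsilon$, induction shows that $\varepsilon^k_t(h)$ is nondecreasing and $s^k_t(h)$ is nonincreasing in $t$. Also, $q^i_t(h)=0$ implies $s^i_t(h)=0$, because a zero denominator in (3) forces (4) to vanish.

Let $W^k_t$ be the rank of the likelihood ratio $dP_1/dP_0$ of $Y^k_{1:t}$, with ties broken by the seed, so that $W^k_t$ is uniform on $[0,1]$ under $(P_0+P_1)/2$. It has no atoms under either hypothesis. Suppressing $k$ and $t$, the Neyman–Pearson lemma gives thresholds $x$ and $y$ such that
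$$\begin{aligned}P_1(W\le x)&=\varepsilon(1),& P_0(W\le x)&=\beta(0,\varepsilon(1)),\\ P_0(W\ge y)&=\varepsilon(0),& P_1(W\ge y)&=\beta(1,\varepsilon(0)).\end{aligned} \tag{5}$$
Whether or not $x<y$, it follows that
$$P_h(x^k_t<W^k_t<y^k_t)=s^k_t(h). \tag{6}$$

**Definition 3.** The profile $\Gamma(\alpha)$ is the relay profile with the following solitary rules. At time $t$, sensor $k$ decides $0$ if $W^k_t\le x^k_t$. Otherwise, it decides $1$ if $W^k_t\ge y^k_t$. In the remaining case it stays silent.

Constructing $\Gamma(\alpha)$ up to time $T$ requires $2NT$ single-sensor Neyman–Pearson tests and no search over strategies.

**Theorem 1.** *The following hold for every graph, all observation laws that are conditionally independent across sensors, and every $\alpha$.*

*(i) Under $\Gamma(\alpha)$, we have $P_h(\tau^i>t)\le q^i_t(h)$. If $s^k_n(h)=0$ for all $k$ and $h$, then all sensors stop by time $n$ almost surely, and*
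$$P_h(\mathrm{Err})\le Nn\,\alpha_h,\qquad h=0,1.$$

*(ii) Let $\Gamma$ be any profile that meets $\alpha$. Then $P^\Gamma_h(\tau^i>t)\ge q^i_t(h)$, and for every nondecreasing $O\ge 0$,*
$$\mathbb E_h^{\Gamma(\alpha)}[O(\tau)]\le\mathbb E_h^{\Gamma}[O(\tau)],\qquad h=0,1. \tag{7}$$
*If $T<\infty$, then $s^k_T(h)=0$ for all $k$ and $h$, so that (i) applies with $n=T$.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *Let $T<\infty$ and assume (1). For every profile $\Gamma$ there is an $\alpha$ such that $\Gamma(\alpha)$ respects the horizon and*
$$\mathbb E^{\Gamma(\alpha)}[O]\le\mathbb E^\Gamma[O],\qquad \mathbb E^{\Gamma(\alpha)}[A]\le NT(\overline\mu/\underline\mu)\,\mathbb E^\Gamma[A].$$

*Proof.* Take $\alpha_h=P^\Gamma_h(\mathrm{Err})$ in Theorem 1. ∎

Thus a family with two parameters competes with all profiles. In particular, it contains a profile whose error probability at a deadline is within a factor $NT$ of the global minimum. A loss of essentially this size is necessary for the simultaneous guarantee (7).

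**Proposition 1.** *For all $N\ge1$, $T\ge2$ and $\delta>0$, there are a network and an attainable $\alpha=(a,a)$, $a>0$, with the following property. Any profile that satisfies (7) in place of $\Gamma(\alpha)$, for all $O$ and all $\Gamma$ meeting $\alpha$, has*
$$\max_hP_h(\mathrm{Err})\ge(1-\delta)N(T-1)a.$$

*Proof.* See Appendix B. ∎

## IV. Parametric Characterization of Optimal Performance

From now on the network is fixed. Given $H=h$, sensor $k$'s observations are i.i.d. with density $f^k_h$, and we assume
$$0<I^k_h:=D(f^k_h\|f^k_{1-h})<\infty,\qquad h=0,1.$$

We recall some standard facts, suppressing $k$. Let $\Lambda_n=\sum_{t\le n}\log(f_1/f_0)(Y_t)$. For $\theta\in[0,1]$, define
$$\psi(\theta)=\log\int f_0^{1-\theta}f_1^\theta,\qquad f_\theta=f_0^{1-\theta}f_1^\theta e^{-\psi(\theta)},$$
$$D_h(\theta)=D(f_\theta\|f_h)=(\theta-h)\psi'(\theta)-\psi(\theta). \tag{8}$$
The function $D_0$ increases strictly and continuously from $0$ to $I_1$. The function $D_1$ decreases strictly and continuously from $I_0$ to $0$. In the increasing coordinate $\psi'(\theta)$, each $D_h$ is convex, with slope $\theta-h$.

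The Chernoff bounds are
$$P_0(\Lambda_n\ge n\psi'(\theta))\le e^{-nD_0(\theta)},\qquad P_1(\Lambda_n\le n\psi'(\theta))\le e^{-nD_1(\theta)}. \tag{9}$$
Let $Q_\theta$ be the law under which the observations are i.i.d. $f_\theta$. Then $\Lambda_n/n\to\psi'(\theta)$ almost surely under $Q_\theta$, and on the first $n$ observations
$$\frac{dP_h}{dQ_\theta}\ge\exp\big(-nD_h(\theta)-|\Lambda_n-n\psi'(\theta)|\big). \tag{10}$$

**Definition 4.** Fix $a_0,a_1>0$ and a sensor $i$. For a family of intervals $[\theta^l_0,\theta^l_1]\subset[0,1]$, $l\in R^i$, put
$$C^k_h=D^k_h(\theta^k_{1-h})+\sum_{l\in R^k\setminus\{k\}}D^l_h(\theta^l_h),\qquad k\in R^i. \tag{11}$$
For $u>0$, the family is a *$u$-deadlock* if $uC^k_h\le a_h$ for all $k\in R^i$ and both $h$. It is *strict* if all these inequalities are strict. Define
$$\Psi^i_h(u)=u\min_{u\text{-deadlocks}}\ \sum_{l\in R^i}D^l_h(\theta^l_h), \tag{12}$$
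with value $\infty$ if no $u$-deadlock exists.

In a deadlock, each sensor has a range of data on which it cannot safely speak first, even after allowing for the silence of the others. The function $\Psi^i_h$ is nondecreasing. In the coordinates $\psi'$, (12) is a convex program with at most $2N$ variables.

**Lemma 2.** *Let $\alpha_h=e^{-a_hL}$ and $m=\lfloor uL\rfloor$, and let $L\to\infty$.*

*(i) For every strict $u$-deadlock and every $k\in R^i$,*
$$s^k_m(h)\ge\exp\big(-uLD^k_h(\theta^k_h)-o(L)\big).$$
*If $\theta^k_h=h$, then $s^k_m(h)\to1$.*

*(ii) If a $u$-deadlock exists, then $q^i_m(h)\le\exp(-L\Psi^i_h(u)+o(L))$. If none exists, then $q^i_m(h)=s^i_m(h)=0$ for all large $L$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let $T=\infty$ and $\alpha_h=e^{-a_hL}$. As $L\to\infty$, any profiles meeting $\alpha$ satisfy*
$$\limsup-\tfrac1L\log P_h(\tau^i>uL)\le\Psi^i_h(u+).$$
*Under $\Gamma(\alpha)$, all sensors stop by a deterministic time of order $L$, $P_h(\mathrm{Err})\le e^{-a_hL+o(L)}$, and*
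$$\liminf-\tfrac1L\log P_h(\tau^i>uL)\ge\Psi^i_h(u).$$
*Thus $\Gamma(\alpha)$ attains the optimal tail exponent simultaneously for all sensors, both hypotheses and all but countably many $u$.*

*Proof.* For $u'>u$, a $u'$-deadlock is a strict $u$-deadlock. Both tail bounds therefore follow from Lemma 2 and Theorem 1. Since $\max_hC^i_h\ge\min_\theta\max_hD^i_h(\theta)>0$, no deadlock exists when $u$ is large. The recursion then vanishes by time $uL$, and Theorem 1(i) gives $P_h(\mathrm{Err})\le NuL\alpha_h$. ∎

### A. The Bayes risk

Hoeffding's exponent for sensor $l$ is
$$F^l_h(r)=\min\{D^l_{1-h}(\theta):D^l_h(\theta)\le r\}.$$
It is continuous, decreases strictly on $[0,I^l_{1-h}]$, and vanishes from $I^l_{1-h}$ onward. Let $u^k_h$ be the unique positive root of
$$u\Big[I^k_h+\sum_{l\in R^k\setminus\{k\}}F^l_h(1/u)\Big]=1, \tag{13}$$
and put $t^i_h=\min_{k\in R^i}u^k_h$.

**Theorem 3.** *Let $T=\infty$ and $O(\tau)=c\sum_iw^i\tau^i$, with fixed $w^i>0$. Assume (1) with fixed constants. As $c\to0$,*
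$$\inf_\Gamma\mathcal J(\Gamma)=(1+o(1))\;c\log\frac1c\;\sum_hp_h\sum_iw^it^i_h.$$
*The profile $\Gamma(\alpha)$ with $\alpha_0=\alpha_1=c/\log(1/c)$ attains this value for all priors and weights.*

*Proof.* Take $a_0=a_1=1$. We have $\Psi^i_h(u)=0$ exactly when some $u$-deadlock has $\theta^l_h=h$ for all $l$. For such a family, the constraints are
$$D^k_h(\theta^k_{1-h})\le\frac1u,\qquad I^k_h+\sum_{l\in R^k\setminus\{k\}}D^l_{1-h}(\theta^l_{1-h})\le\frac1u.$$
Each $\theta^l_{1-h}$ is best chosen to attain $F^l_h(1/u)$. Hence $\Psi^i_h(u)=0$ if and only if $u\le t^i_h$.

For the upper bound, let $L=\log(1/\alpha_0)\sim\log(1/c)$. By Theorem 2, $\tau^i/L$ is bounded, and it exceeds any $u>t^i_h$ with vanishing probability. So $\mathbb E_h\tau^i\le(t^i_h+o(1))L$. The expected terminal cost is at most a constant times $L\alpha_0$, which is of order $c$.

For the lower bound, consider profiles whose cost is at most a constant times $c\log(1/c)$. By (1), they meet $(e^{-L},e^{-L})$ for some $L\sim\log(1/c)$. For $u<t^i_h$ there is a strict $u$-deadlock with all $\theta^l_h=h$. Lemma 2(i) and Theorem 1(ii) give $P_h(\tau^i>uL)\to1$. ∎

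In (13), $I^k_h$ is the rate at which sensor $k$ collects its own evidence. The term $F^l_h(1/u)$ is the rate contributed by the silence of sensor $l$. The graph enters only through reachability.

### B. The error exponent under a deadline

**Theorem 4.** *Let $P^*_T$ be the infimum of $P(\mathrm{Err})$ over profiles with horizon $T$. Then*
$$\lim_{T\to\infty}-\frac1T\log P^*_T=E:=\min_i\ \min_{\{[\theta^l_0,\theta^l_1]\}_{l\in R^i}}\ \max_{k\in R^i,\,h}C^k_h. \tag{14}$$

*Proof.* Take $L=T$, $u=1$ and $a_0=a_1=a$. If $a>E$, some sensor $i$ has a strict deadlock, so $s^i_T(h)>0$ for large $T$. By Theorem 1(ii), no profile meets $\alpha$. Hence $P^*_T\ge\min(p_0,p_1)e^{-aT}$.

If $0<a<E$, no sensor has a deadlock. Lemma 2(ii) and Theorem 1(i) give $P^*_T\le NTe^{-aT}$ for large $T$. ∎

Let $E_{\rm cen}=-\min_\theta\sum_k\psi^k(\theta)$ be the Chernoff exponent of a detector that sees all observations [20].

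**Corollary 2.** *Suppose that the graph is strongly connected and $N\ge2$. Then $E$ does not otherwise depend on the edges, and the following hold.*

*(a) $E=E_{\rm cen}$ if $N=2$, and $E<E_{\rm cen}$ if $N\ge3$.*

*(b) $E\le\max_{k,h}I^k_h$. For identical sensors, $E\to\max(I_0,I_1)$ as $N\to\infty$.*

*(c) For identical sensors testing a Gaussian mean shift with divergence $I$,*
$$E=(1-1/N)\,I.$$
*For comparison, an isolated sensor attains $I/4$, and $E_{\rm cen}=NI/4$.*

*Proof.* See Appendix D. ∎

Now suppose that only a nonempty set $\mathcal D$ of *deciders* is penalized. The other sensors are *helpers*, whose bits carry no cost.

**Theorem 5.** *Suppose that the deciders induce a strongly connected subgraph and that every decider directly hears every helper. The optimal exponent, as $T\to\infty$, of the probability that some decider errs is*
$$E(\mathcal D)=\min\ \max_{k\in\mathcal D,\,h}C^k_h,$$
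*where the minimum is over families of intervals with $\theta^l_0=\theta^l_1$ for every helper $l$. This exponent is attainable with each helper's bit fixed in advance.*

*Proof.* See Appendix E. ∎

On the complete graph, Theorem 5 gives the exponent for every terminal cost $A(H,U)\ge0$ that vanishes at exactly one decision vector for each hypothesis, provided the two vectors differ. The deciders are the coordinates at which they differ, with bits relabeled if necessary.

## V. A counterexample to Wald's thresholds

For a single sensor with sampling cost $c$, it is asymptotically optimal to stop when the posterior log-odds reach $\pm L$, where $L=\log(1/c)$. A natural network rule uses the same thresholds with a posterior that correctly accounts for silence. We show that this rule is suboptimal even at first order.

Consider $N\ge2$ identical sensors on the complete graph, with $T=\infty$ and $I_0>I_1$. Two centered Gaussian laws, with the larger variance under $H=0$, give an example.

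**Definition 5.** A family of profiles indexed by $L$ is *of Wald type* if, for some $\kappa=o(L)$, the following holds almost surely as long as nobody has stopped. A sensor whose posterior log-odds in favor of $H=1$ equal $\lambda$ stops if $|\lambda|>L+\kappa$. It decides $1$ only if $\lambda\ge L-\kappa$, and decides $0$ only if $\lambda\le-L+\kappa$.

Write $F=F_1$. Let $r^*$ and $r_W$ be the unique solutions of
$$r^*=I_1+(N-1)F(r^*),\qquad r_W=I_1+(2N-1)F(r_W). \tag{15}$$
They satisfy $I_1<r^*<r_W<I_0$. By Theorem 3, the optimal decision times, divided by $L$, are $1/I_0$ under $H=0$ and $t^*=1/r^*$ under $H=1$. Define
$$t_W=\frac1{I_1+(N-1)F(r_W)}.$$
Since $F(r_W)<F(r^*)$, we have $t_W>t^*$.

**Theorem 6.** *In this setting, every family of Wald type satisfies $\min_k\tau^k/L\to t_W$ in $P_1$-probability. For the costs of Theorem 3,*
$$\liminf_{c\to0}\frac{\mathcal J}{\inf_\Gamma\mathcal J(\Gamma)}\ge\frac{p_0/I_0+p_1t_W}{p_0/I_0+p_1t^*}>1.$$
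*Every family of Nash equilibria of the game in which sensor $k$ minimizes $\mathbb E[c\tau^k+\mathbf 1_{\{U^k\ne H\}}]$ is of Wald type.*

*Proof.* See Appendix F. ∎

*Discussion:* As $N\to\infty$, both roots in (15) tend to $I_0$, and $(N-1)F(r_W)\to(I_0-I_1)/2$. Letting first $c\to0$ and then $N\to\infty$ gives the following times of the first decision under $H=1$.

| Strategy | Time divided by $L$ |
|---|---|
| Individual Wald tests that ignore silence | $1/I_1$ |
| Wald type, including selfish equilibria | $2/(I_0+I_1)$ |
| Global optimum | $1/I_0$ |

Under Wald's thresholds, the silence of others counts against $H=0$. Each sensor then needs more private evidence to declare $0$, which makes its own silence less informative. The profile $\Gamma(\alpha)$ moves in the opposite direction. After time $L/I_0$, it declares $0$ on progressively weaker evidence. Such declarations are rare enough to be affordable, and they make continued silence stronger evidence for $H=1$.

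## VI. Discussion and Conclusions

When every decision counts, a sensor cannot stop merely to report its data. Up to the factor $NT$, the network can do no better than pool evidence through silence and copy the first decision that arrives. Theorem 1 turns this into a forward recursion with a global guarantee. Although an exact optimum may need more than two thresholds in the model of [12], two thresholds and copying suffice for this guarantee. For i.i.d. observations the factor $NT$ does not affect the leading terms, which are then determined exactly.

The results do not give the exact optimum at a fixed cost. They also do not determine exponents when $N$ grows exponentially with the horizon. The case of helpers on an arbitrary graph remains open. There, a helper must choose between reporting its own data and staying active to relay later messages.

## Appendix A: Proofs of Lemma 1 and Theorem 1

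*Proof of Lemma 1.* (a) We use induction on $\tau^i$. If $i$ stops without having heard anything, then $\tau^i=\sigma^i$. Otherwise $\tau^i\ge\tau^j+1$ for some $j\in\mathcal P^i$. The claim for $j$ and the inequality $d(l,j)+1\ge d(l,i)$ give the claim for $i$.

(b) Assume $\{\sigma^k=t\}\cap\Omega^k_t$, and let $j\in\mathcal P^k$. For $l\in R^j\setminus\{k\}$,
$$\sigma^l+d(l,j)\ge\sigma^l+d(l,k)-1\ge t.$$
Also $\sigma^k+d(k,j)\ge t$. By (a), $\tau^j\ge t$. So $k$ hears nothing before acting at time $t$, and it follows its solitary rule.

(c) In a relay profile, $\tau^l\le\sigma^l$, and $\tau^i\le\tau^j+1$ for $j\in\mathcal P^i$. This gives equality in (a).

Trace a decision $v$ backward through its copies. We reach a sensor $k$ that decided $v$ at $t=\sigma^k$ without having heard anything. For $l\in R^k\setminus\{k\}$, let $j$ precede $k$ on a shortest path from $l$. Then $t\le\tau^j\le\sigma^l+d(l,k)-1$. Hence $\Omega^k_t$ occurs. ∎

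*Proof of Theorem 1.* We proceed in three steps.

**Step 1: The profile $\Gamma(\alpha)$.** By (6), its solitary rules satisfy $S^k_t(h)\le s^k_t(h)$. Lemma 1(c) and independence give $P_h(\tau^i>t)\le q^i_t(h)$.

Suppose that the recursion vanishes at time $n$. Then every $\sigma^k$, and hence every $\tau^k$, is at most $n$ almost surely. By Lemma 1(c), (2), (5) and (3),
$$\begin{aligned}P_h(\mathrm{Err})&\le\sum_k\sum_{t\le n}P_h(\sigma^k=t,V^k\ne h)\,P_h(\Omega^k_t)\\&\le\sum_k\sum_{t\le n}\varepsilon^k_t(h)\prod_{l\in R^k\setminus\{k\}}s^l_{t-d(l,k)}(h)\ \le\ Nn\alpha_h.\end{aligned}$$

**Step 2: An arbitrary profile.** Let $\Gamma$ meet $\alpha$. We show by induction on $t$ that its solitary rules satisfy $S^k_t(h)\ge s^k_t(h)$ for all $k$ and $h$. This holds for $t\le0$.

The events $\Omega^k_t$ decrease with $t$. Therefore Lemma 1(b) and independence give
$$\alpha_h\ge P_h(U^k\ne h)\ge P_h(\sigma^k\le t,V^k\ne h)\,P_h(\Omega^k_t).$$
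By (2) and the induction hypothesis, $P_h(\Omega^k_t)$ is at least the denominator in (3). Thus, for both $h$,
$$P_h(\sigma^k\le t,V^k\ne h)\le\varepsilon^k_t(h).$$

The event $\{\sigma^k\le t,V^k=h\}$ is determined by $Y^k_{1:t}$ and the seed. We have just shown that its $P_{1-h}$-probability is at most $\varepsilon^k_t(1-h)$. Hence
$$P_h(\sigma^k\le t,V^k=h)\le\beta^k_t\big(h,\varepsilon^k_t(1-h)\big).$$
Subtracting these two bounds from one gives $S^k_t(h)\ge s^k_t(h)$.

Lemma 1(a) now gives $P_h^\Gamma(\tau^i>t)\ge q^i_t(h)$. If $T<\infty$, every solitary rule stops by time $T$, so $s^k_T(h)\le S^k_T(h)=0$.

**Step 3: Comparison.** Fix $h$. By Steps 1 and 2, each $\sigma^k$ is stochastically no larger under $\Gamma(\alpha)$ than under $\Gamma$. In both profiles these times are independent, so the two vectors can be coupled in coordinatewise order. Parts (a) and (c) of Lemma 1 transfer this order to $\tau$. This proves (7). ∎

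## Appendix B: Proof of Proposition 1

Take a graph with no edges. Choose $K\ge2$ large, and then $a$ small. For $t<T$, let the $Y^k_t$ be conditionally independent Bernoulli variables with mean $a$ under $P_0$ and mean $K^ta$ under $P_1$. Let $Y^k_T=H$.

Fix $k$ and $t<T$. Consider the profile in which $k$ decides $1$ at time $t$ if $Y^k_t=1$, and all other decisions are made correctly at time $T$. It meets $(a,a)$. So a profile as in the statement must have $P_1(\tau^k\le t)\ge K^ta$.

We may assume that this profile has $P_h(\mathrm{Err})\le NTa$ for both $h$, since otherwise there is nothing to prove. Let $\Theta$ be the first time at which sensor $k$ observes a one, and put $g_t=P_0(\tau^k=\Theta=t,\,U^k=1)$. The event $\{\tau^k\le t\}$ is covered by four events:

- $\{U^k=0\}$ has $P_1$-probability at most $NTa$.
- $\{U^k=1,\ \tau^k\le t,\ \tau^k<\Theta\}$ has $P_1$-probability at most $NTa$, because the likelihood ratio at stopping is at most one.
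- $\{\Theta<t\}$ has $P_1$-probability at most $2K^{t-1}a$.
- $\{U^k=1,\ \tau^k=\Theta=t\}$ has $P_1$-probability at most $K^tg_t$.

Thus $g_t\ge a'$, where $a'=a(1-(2NT+2)/K)$. Summing over $t<T$ gives $P_0(U^k=1)\ge(T-1)a'$. The sensors act independently given $H$, so
$$P_0(\mathrm{Err})\ge1-\big(1-(T-1)a'\big)^N.$$
For $K$ large and $a$ small, this is at least $(1-\delta)N(T-1)a$. ∎

## Appendix C: Proof of Lemma 2

**Part (i).** Take any $\delta>0$ small enough that $uC^k_h+(N+3)\delta\le a_h$ for all $k\in R^i$ and $h$. For large $L$, we prove by induction on $n\le m$ that
$$s^k_n(h)\ge\exp\big(-L[uD^k_h(\theta^k_h)+\delta]\big),\qquad k\in R^i,\ h=0,1. \tag{16}$$
This holds for $n\le0$. If it holds before time $n$, then (3) and (11) give, for both $h$,
$$\varepsilon^k_n(h)\le\exp\big(-L[uD^k_h(\theta^k_{1-h})+3\delta]\big). \tag{17}$$

Fix $k$ and $h$, and suppress $k$. Put $\theta=\theta_h$ and $\mathcal T=\{|\Lambda_m-m\psi'(\theta)|\le\delta L/2\}$. Then $Q_\theta(\mathcal T)\to1$.

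Let $B$ attain $\beta_n(h,\varepsilon_n(1-h))$. By (10) and (17), applied with $1-h$, we have $Q_\theta(B\cap\mathcal T)\le e^{-2\delta L}$. Hence $Q_\theta(\mathcal T\setminus B)\to1$, uniformly in $n$. Applying (10) with $h$ gives
$$1-P_h(B)\ge\tfrac12\exp\big(-L[uD_h(\theta)+\delta/2]\big).$$
Since $\theta_0\le\theta_1$, we have $D_h(\theta_{1-h})\ge D_h(\theta_h)$. Subtracting (17) therefore yields
$$s_n(h)\ge e^{-uLD_h(\theta)}\big(\tfrac12e^{-\delta L/2}-e^{-3\delta L}\big).$$
This proves (16) for large $L$, and $\delta$ was arbitrarily small.

If $\theta_h=h$, then $Q_\theta=P_h$. In that case $P_h(B)\to0$ and $\varepsilon_m(h)\to0$, so $s_m(h)\to1$.

**Part (ii).** Consider any sequence $L\to\infty$ along which $q^i_m(h)>0$. We extract a deadlock from the recursion.

The laws $P_0$ and $P_1$ are equivalent on finite samples. By (6) and monotonicity, $s^k_n(g)>0$ for all $k\in R^i$, $n\le m-N$ and $g\in\{0,1\}$. For these $k$ and $n\geq1$, put $r^k_n(g)=-n^{-1}\log\varepsilon^k_n(g)$, and define
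$$\theta^k_0(n)=\min\{\theta:D^k_1(\theta)\le r^k_n(1)\},\qquad\theta^k_1(n)=\max\{\theta:D^k_0(\theta)\le r^k_n(0)\}.$$
Each $r^k_n(g)$ is nonincreasing in $n$, so each endpoint is monotone in $n$.

We claim that
$$0<s^k_n(g)\le\exp\big(-nD^k_g(\theta^k_g(n))\big)-\varepsilon^k_n(g). \tag{18}$$
Take $g=0$, the other case being symmetric. If $\theta_0=0$, the claim follows directly from (4). If $\theta_0>0$, then $D_1(\theta_0)=r_n(1)$. By (9), the event $\{\Lambda_n\le n\psi'(\theta_0)\}$ has $P_1$-probability at most $\varepsilon_n(1)$ and $P_0$-probability at least $1-e^{-nD_0(\theta_0)}$. Substitution in (4) proves (18).

Inequality (18) implies $D_0(\theta_0)<r_n(0)$. Hence $\theta^k_0(n)\le\theta^k_1(n)$.

It also implies $\varepsilon^k_n(g)<1$, so the minimum in (3) equals the ratio. Since $d(l,k)\le N$, monotonicity of $s$ and (18) give, for $N<n\le m-N$,
$$nD^k_g(\theta^k_{1-g}(n))\le nr^k_n(g)\le a_gL-(n-N)\sum_{l\in R^k\setminus\{k\}}D^l_g(\theta^l_g(n-N)). \tag{19}$$

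Consider the times $n=m-jN$, $j\ge1$, that satisfy $n-N>m-\sqrt L$. Their number tends to infinity. There are at most $2N$ endpoints, each monotone and confined to $[0,1]$. So we can choose such an $n$ for which every endpoint changes by $o(1)$ between $n-N$ and $n$.

Pass to a subsequence along which these endpoints converge. Dividing (19) by $L$ shows that their limits form a $u$-deadlock. Moreover, by (18),
$$q^i_m(h)\le\prod_{l\in R^i}s^l_n(h)\le\exp\Big(-n\sum_{l\in R^i}D^l_h(\theta^l_h(n))\Big)\le e^{-L\Psi^i_h(u)+o(L)}.$$
Every sequence with $q^i_m(h)>0$ has such a subsequence. This proves the bound. It also shows that, if there is no deadlock, $q^i_m(h)=0$ for large $L$, and hence $s^i_m(h)=0$. ∎

*Remark (delayed start).* Suppose that all sensors stay silent through a time $n_0\le m-\sqrt L$, and that the recursion is started with $s^k_n(h)=1$ for $n\le n_0$. The proof of part (ii) uses only times after $m-\sqrt L$, so it still applies. The proof of Theorem 1(i) is also unchanged.

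## Appendix D: Proof of Corollary 2

Every $R^k$ contains all sensors, so (14) does not depend on the edges.

(a) Let $\theta^*\in(0,1)$ minimize $\sum_k\psi^k$. If all endpoints equal $\theta^*$, then (8) gives $C^k_h=E_{\rm cen}$ for all $k$ and $h$. Hence $E\le E_{\rm cen}$.

By convexity of $\psi$, every sensor and every $\theta$ satisfy
$$(1-\theta^*)D_0(\theta)+\theta^*D_1(\theta)=(\theta-\theta^*)\psi'(\theta)-\psi(\theta)\ge-\psi(\theta^*).$$
For $N=2$, both $C^1_0$ and $C^2_1$ are evaluated at the pair $(\theta^1_1,\theta^2_0)$. Therefore $(1-\theta^*)C^1_0+\theta^*C^2_1\ge E_{\rm cen}$, which proves equality.

For $N\ge3$, move each lower endpoint down from $\theta^*$, and each upper endpoint up, by $\delta$ in that sensor's coordinate $\psi'$. Each $C^k_h$ changes by $-(N-2)|\theta^*-h|\delta+o(\delta)$. This is negative for small $\delta$.

(b) Choosing every interval to be $[0,1]$ gives $C^k_h=I^k_{1-h}$, which proves the bound. For identical sensors, convexity and symmetry give a minimizer with a common interval $[\theta_0,\theta_1]$. Then $(N-1)D_h(\theta_h)\le\max(I_0,I_1)$, so $\theta_h\to h$. Consequently
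$$E\ge\max_hD_h(\theta_{1-h})\to\max(I_0,I_1).$$

(c) Here $D_h(\theta)=I(\theta-h)^2$. For a common interval,
$$C^k_0+C^k_1=I\big[(1-\theta_0)^2+(N-1)\theta_0^2\big]+I\big[\theta_1^2+(N-1)(1-\theta_1)^2\big].$$
Each bracket is at least $1-1/N$. At $\theta_0=1/N$ and $\theta_1=1-1/N$, both $C^k_h$ equal $(1-1/N)I$. ∎

## Appendix E: Proof of Theorem 5

For helper parameters $(\theta^l)_{l\notin\mathcal D}$, write $b_h=\sum_{l\notin\mathcal D}D^l_h(\theta^l)$.

**Step 1: Converse.** Additional edges can be ignored by the sensors, so it suffices to treat the complete graph. Fix a minimizing family and $a>E(\mathcal D)$. Suppose that, for arbitrarily large $T$, the probability that some decider errs is at most $e^{-aT}$ under both hypotheses.

Let $y$ denote the helpers' observations through time $T$, together with their seeds. For fixed $y$, the helpers' actions are functions of the deciders' past actions, which every decider sees. The deciders therefore follow a valid profile on the complete graph on $\mathcal D$. Let $e_h(y)$ be its probability of an error under $H=h$.

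Let $Q$ be the product of the helpers' laws $Q_{\theta^l}$, and take $0<2\delta<a-E(\mathcal D)$. By (10), there is a set $\mathcal T$ with $Q(\mathcal T)\to1$ on which $dP_h/dQ\ge e^{-T(b_h+\delta)}$ for both $h$. Hence
$$\int_{\mathcal T}\sum_he_h(y)\,e^{T(a-b_h-\delta)}\,dQ\le2.$$
For large $T$, some $y$ thus satisfies $e_h(y)\le e^{-Ta_h}$ for both $h$, where $a_h=a-b_h-2\delta>0$.

The deciders' minimizing intervals form a strict $1$-deadlock on $\mathcal D$ for these $a_h$. This contradicts Lemma 2(i) and Theorem 1(ii).

**Step 2: Achievability.** Fix $0<a<E(\mathcal D)$ and $\delta>0$. Choose a grid $0=\vartheta_0<\dots<\vartheta_M=1$ such that every $D^l_h$ varies by at most $\delta$ on each cell. Put $n=T-M-\lceil\sqrt T\rceil$.

Each helper finds the $j$ for which its statistic $\Lambda_n/n$ lies in $[\psi'(\vartheta_{j-1}),\psi'(\vartheta_j))$, with the first and last cells extended to $-\infty$ and $+\infty$. It reports $j$ by stopping at time $n+j$, whatever its bit. Set $\theta^l=\vartheta_j$. By (9), each vector of reports has $P_h$-probability at most $e^{-n(b_h-N\delta)}$.

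The deciders wait until all reports have arrived. If $b_h\ge a$ for some $h$, they select the smallest such $h$ and all declare $1-h$.

Otherwise, they run $\Gamma(\alpha)$ on their induced subgraph, with $\alpha_h=e^{-T(a-b_h)}$ and delayed start $n_0=n+M$. There is no $1$-deadlock, since one would imply $E(\mathcal D)\le a$. By the remark in Appendix C, for large $T$ all deciders stop by time $T$, with conditional error probability at most $NT\alpha_h$.

There are at most $M^N$ vectors of reports. Summing over them bounds the error probability by $e^{-T(a-N\delta)+o(T)}$. Let $\delta\downarrow0$ and $a\uparrow E(\mathcal D)$. ∎

## Appendix F: Proof of Theorem 6

Put $r=r_W$ and $\phi=F(r)$. Choose $\theta\in(0,1)$ with $D_1(\theta)=r$ and $D_0(\theta)=\phi$. By (8) and (15),
$$-\psi(\theta)=(1-\theta)\phi+\theta r,\qquad 1/t_W=I_1+(N-1)\phi=r-N\phi. \tag{20}$$

The first decision occurs at time $\min_k\sigma^k$. Define
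$$z^k_n=-\log S^k_n(0),\qquad Z_n=\sum_kz^k_n,\qquad Z^{-k}_n=\sum_{l\ne k}z^l_n.$$
These quantities are nondecreasing in $n$.

Fix $\delta\in(0,1)$. Call a time $n$ *regular* if $S^l_{n-1}(1)\ge\delta$ for all $l$. At a regular time, if nobody has stopped, sensor $k$'s posterior log-odds are
$$\lambda=\log\frac{p_1}{p_0}+\Lambda^k_n+\sum_{l\ne k}\log\frac{S^l_{n-1}(1)}{S^l_{n-1}(0)}=\Lambda^k_n+Z^{-k}_{n-1}+o(L). \tag{21}$$
All $o(L)$ terms are uniform in $n$. The silence of the others has positive probability at a regular time. So the conditions of Definition 5 hold almost surely for the solitary rule, under $P_0$, $P_1$ and $Q_\theta$.

**Step 1: A lower bound on $Z_n$.** If $n$ is regular and $\sigma^k>n$, then (21) gives $\Lambda^k_n\ge-L-Z^{-k}_n-o(L)$. Suppose that $Z_n$ is finite. Markov's inequality for $e^{\theta\Lambda^k_n}$ under $P_0$ yields
$$z^k_n\ge-n\psi(\theta)-\theta(L+Z^{-k}_n)-o(L).$$
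Summing over $k$ gives $(1+(N-1)\theta)Z_n\ge-N(n\psi(\theta)+\theta L)-o(L)$. By (20), this rearranges to
$$L+Z_n\ge nr+\gamma\,(L-n/t_W)-o(L),\qquad\gamma=\frac{1-\theta}{1+(N-1)\theta}. \tag{22}$$
Inequality (22) also holds if $Z_n=\infty$ or $n=0$.

**Step 2: Early decisions for $0$.** Fix $u<t_W$, and let $n\le uL$ be regular. A solitary decision $0$ at time $n$ requires $\Lambda^k_n\le-L-Z^{-k}_{n-1}+o(L)$. Also, $P_0(\sigma^k=n)\le e^{-z^k_{n-1}}$. Changing measure and using (22), we obtain
$$P_1(\sigma^k=n,V^k=0)\le e^{-L-Z_{n-1}+o(L)}\le e^{-nr-\gamma'L}$$
for a fixed $\gamma'>0$ and all large $L$.

By the strong law, there is a deterministic $\omega=o(L)$ such that
$$Q_\theta\Big(\max_{n\le uL}|\Lambda^k_n-n\psi'(\theta)|\le\omega\Big)\to1. \tag{23}$$
Apply (10) with $h=1$ and sum over $n$. Under both $P_1$ and $Q_\theta$, the probability of a solitary decision $0$ at a regular time $n\le uL$ tends to zero.

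**Step 3: No decision before $uL$.** Take $\delta=1/2$. For large $L$, we prove by induction on $n\le uL$ that
$$S^k_n(1)\ge\tfrac12,\qquad z^k_n\le n\phi+\omega+1\qquad\text{for all }k.$$
This holds at $n=0$. Suppose that it holds before time $n$. Then all times through $n$ are regular. By (20) and (21), a solitary decision $1$ at a time $j\le n$ requires
$$\Lambda^k_j\ge L-(N-1)j\phi-o(L)\ge jI_1+(1-u/t_W)L-o(L).$$
The drift of $\Lambda^k$ is at most $I_1$ under both $P_1$ and $Q_\theta$. By the strong law, the probability that this inequality holds for some $j\le uL$ tends to zero under both laws.

Together with Step 2, this shows that $P_1(\sigma^k>n)$ and $Q_\theta(\sigma^k>n)$ are $1-o(1)$, uniformly in $n$. By (10) and (23), $S^k_n(0)\ge\frac12e^{-n\phi-\omega}$. This completes the induction and proves $P_1(\min_k\sigma^k>uL)\to1$.

**Step 4: A decision soon after $t_WL$.** Fix $u>t_W$ and put $m=\lfloor uL\rfloor$. Suppose that $P_1(\min_k\sigma^k>m)\ge\delta$ along a sequence, for some $\delta\in(0,1)$. Then all times through $m$ are regular.

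Applying (22) at $n=\lfloor t_WL\rfloor$ gives $Z_{m-1}\ge N\phi\,t_WL-o(L)$. For the sensor $k$ with the smallest $z^k_{m-1}$,
$$Z^{-k}_{m-1}\ge(N-1)\phi\,t_WL-o(L)=L-I_1t_WL-o(L).$$
By (21), $\sigma^k>m$ requires $\Lambda^k_m\le I_1t_WL+o(L)$. This event has vanishing $P_1$-probability, which is a contradiction. Hence $\min_k\tau^k/L\to t_W$ in $P_1$-probability.

**Step 5: Costs and equilibria.** Step 3 gives $\mathbb E_1\tau^k\ge(t_W-o(1))L$ for every $k$. Along any sequence on which $\mathcal J/(cL)$ is bounded, the lower bound in the proof of Theorem 3 gives $\mathbb E_0\tau^k\ge(1/I_0-o(1))L$. The cost comparison follows.

In a Nash equilibrium, each sensor acts optimally at almost every history. If $|\lambda|>L$, stopping with the more likely hypothesis has expected error cost less than $c$, while continuing costs at least $c$. So the sensor stops.

Let $\chi=-\min_\theta\psi(\theta)>0$. A sensor can always ignore further messages and run a likelihood ratio test on $\lceil L/\chi\rceil$ fresh observations. By (9), its additional expected cost is at most $c(L/\chi+2)$. It therefore announces a decision only if the posterior probability that the decision is wrong is at most $c(L/\chi+2)$. Definition 5 follows, with $\kappa$ of order $\log L$. ∎
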